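# Complex weights and the range of validity of kernel profile likelihood

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Claeskens & Carroll (2007) base semiparametric model selection on a local linear profile likelihood that is treated like a parametric one. We ask which ways of weighting the observations in the local fit justify this, and for which bandwidths $h$ and covariate dimensions $d$. We assume an analytic loglikelihood with a subexponential envelope, two continuous derivatives for the unknown curve and the least favourable direction, and $nh^d/\log n\to\infty$. Each observation receives a bounded random complex weight with mean one and real moments, and the fits are leave-one-out. The weight has order $r$ if its first nonzero moment after the mean is the $(r+1)$th. We prove that the resulting estimator is efficient in every such model if and only if $nh^8\to0$ and $(nh^d)^{2r}/n\to\infty$. Real weights have order one and allow $d\le3$. The weights $1\pm\mathrm i$ allow $d\le5$. An explicit weight of infinite order removes the second condition altogether and allows $d\le7$. For the ordinary fit, no symmetric nonnegative kernel is valid if $d\ge6$, or if $nh^d=O(n^{1/4})$. In the valid range, the limit theory for Akaike's criterion and for model averaging is unchanged.

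*Some key words:* Akaike information criterion; Bias reduction; Complex weight; Incidental parameter; Model averaging; Profile likelihood; Semiparametric model; Small bandwidth.

## 1. INTRODUCTION

Let $O_i=(Y_i,Z_i,X_i)$, $i=1,\dots,n$, be independent and identically distributed, with conditional loglikelihood

$$\sum_{i=1}^n\mathcal L\{Y_i,Z_i,\beta,\theta(X_i)\}.$$

Here $\beta$ is a vector and $\theta$ is an unknown function on $[0,1]^d$. Kernel profiling replaces $\theta$ by a local likelihood fit computed for each $\beta$ (Severini & Wong, 1992). Claeskens & Carroll (2007) use the resulting criterion to extend the model selection theory of Hjort & Claeskens (2003). They take $d=1$, and their bandwidth condition is one for uniform consistency of the local fit. When all moments exist, it admits $h=n^{-a}$ for every $0<a<1$. They also expect their results to extend to $d>1$.

Our question is whether the observations in the local fit can be weighted, in a way that does not depend on the model, so that the theory holds over so wide a range.

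The obstacle is known. A window contains about $m=nh^d$ observations, and noise in the local fit creates a bias of order $1/m$. Hall & Marron (1990) account for this term in variance estimation. Cattaneo et al. (2013), Cattaneo & Jansson (2018) and Choi & Yang (2020) remove it by jackknife, bootstrap or analytic corrections. Their quadratic expansions need the error of the fit to be $o(n^{-1/6})$, so that $m$ must grow faster than $n^{1/3}$. Higher-order influence functions (Robins et al., 2008) and higher-order orthogonal moments (Bonhomme et al., 2024, 2026) go further. For each order $k$, the latter construct a new estimating function, which needs a separate preliminary fit with error $o(n^{-1/(2k+2)})$.

We keep the likelihood and change only the weights. The bias is governed by the moments $E(\omega^2),E(\omega^3),\dots$ of the weight $\omega$, and these can vanish if $\omega$ is complex. We find the exact range of validity for each order of weight. One distribution removes all orders of this bias at once, in every analytic model satisfying our conditions. It uses no bias estimate, higher-order score or preliminary rate, and the uniform error of the local fit may tend to zero arbitrarily slowly. We also show that no kernel in the class of Claeskens & Carroll achieves this for the ordinary fit.

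Two earlier uses of complex numbers are related. Stefanski (1989) and Novick & Stefanski (2002) add imaginary noise to cancel Gaussian error of known variance. Our weights are multiplicative and require no knowledge of the error distribution. In numerical analysis, complex step sizes satisfy order conditions that positive ones cannot (Hansen & Ostermann, 2009). Our bias calculation uses the replacement method of Lindeberg (1922).

## 2. DEFINITIONS AND MODEL ASSUMPTIONS

The true values are $\beta_0$ and $\theta_0$. Subscripts on $\mathcal L$ denote partial derivatives, taken at the true values unless arguments are shown. Let $G_{\beta\theta}(x)=E(\mathcal L_{\beta\theta}\mid X=x)$, and define $G_{\beta\beta}$ and $G_{\theta\theta}$ likewise. The least favourable direction, efficient score and information bound are

$$\mathcal G(x)=-G_{\beta\theta}(x)/G_{\theta\theta}(x),\qquad U=\mathcal L_\beta+\mathcal L_\theta\,\mathcal G(X),\qquad \mathcal S=E(UU^{\mathrm T}).$$

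We write $\bar U=n^{-1}\sum_iU_i$.

A *weight* is a bounded complex random variable $\omega$ with $E(\omega)=1$ and all moments $E(\omega^k)$ real. Its *order* is the smallest $r\ge1$ for which $E(\omega^{r+1})\ne0$, and is infinite if there is no such $r$. Every real weight has order one. The weight that equals $1+\mathrm i$ or $1-\mathrm i$ with equal probabilities has order two. For any finite $r$, order $r$ is obtained from

$$\operatorname{pr}(\omega=2\zeta)=(1+\operatorname{Re}\zeta)/(r+2)\qquad(\zeta^{r+2}=1),\tag{1}$$

and infinite order from

$$\omega=2e^{\mathrm i\phi},\qquad \phi\text{ having density }(1+\cos\phi)/(2\pi)\text{ on }(-\pi,\pi].\tag{2}$$

Both claims follow from orthogonality of the functions $e^{\mathrm ik\phi}$.

Let $\omega_1,\dots,\omega_n$ be independent copies of $\omega$, independent of the data. Let $K$ be a kernel, $p(u)=(1,u^{\mathrm T})^{\mathrm T}$ and $u_{ij}=(X_j-X_i)/h$. The *weighted fit* $\hat\theta_i(\beta)$ is the first coordinate of the solution $a\in\mathbb C^{d+1}$ of

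$$\sum_{j\ne i}\omega_jK(u_{ij})\,p(u_{ij})\,\mathcal L_\theta\{Y_j,Z_j,\beta,a^{\mathrm T}p(u_{ij})\}=0.\tag{3}$$

The *ordinary fit*, used by Claeskens & Carroll, takes $\omega_j=1$ and includes the term $j=i$. In both cases the profile loglikelihood is

$$\ell_n(\beta)=\operatorname{Re}\sum_{i=1}^n\mathcal L\{Y_i,Z_i,\beta,\hat\theta_i(\beta)\}.\tag{4}$$

Our results concern local solutions. The Appendix shows that the following hold with probability tending to one. For all $i$ and all $\beta$ near $\beta_0$, equation (3) has exactly one solution in a fixed neighbourhood of $\{\theta_0(X_i),h\nabla\theta_0(X_i)\}$. Moreover, $\ell_n$ is strictly concave on a fixed ball around $\beta_0$. We let $\hat\beta$ be its maximizer on that ball. Any uniformly consistent starting values identify these solutions.

Conditions 1–4 are stated in the Appendix. Condition 1 is that $h\to0$ and $m/\log n\to\infty$. Condition 2 asks for a bounded, compactly supported, symmetric probability density $K$. Condition 3 contains the usual likelihood identities and two continuous derivatives of $\theta_0$ and $\mathcal G$; the design density need only be bounded above and below. Condition 4 requires $\mathcal L$ to be analytic near the true values, with a subexponential envelope. It holds, for example, in Gaussian, logistic, probit and Poisson regression with bounded $Z$.

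## 3. ASYMPTOTIC RESULTS

### 3.1. Introduction

The effect of a weight of infinite order is seen most easily from an exact identity.

**LEMMA 1.** *Let $\xi_1,\dots,\xi_n$ be independent bounded random vectors, independent of weights $\omega_1,\dots,\omega_n$ of infinite order. For every entire function $\Phi$,*

$$E\,\Phi\Big(\sum_j\omega_j\xi_j\Big)=E\,\Phi\Big\{\sum_j\omega_jE(\xi_j)\Big\}.$$

*Proof.* For an entire function $g$, termwise integration gives $Eg(\omega)=g(0)+g'(0)$. After averaging over $\omega_j$, the left side is therefore affine in $\xi_j$, and $\xi_j$ may be replaced by its mean. Do this for each $j$ in turn. $\square$

If the $\xi_j$ are identically distributed estimating functions, the argument on the right is a scalar multiple of the population estimating function. Multiplication by a scalar does not move a root. Hence we can expect every analytic function of the weighted root to be almost unbiased for the same function of the population root. Since a root is only locally analytic, the identity acquires an exponentially small error, which is bounded in Lemma A3.

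The weights make the local fit noisier. This costs nothing to first order, because the efficient score is orthogonal to $\mathcal L_\theta$.

### 3.2. Main results

The first theorem reduces the question to the size of a nonrandom vector.

**THEOREM 1.** *Assume Conditions 1–4. For the ordinary fit and for each weighted fit, there is a nonrandom sequence $B_n\to0$ such that*

$$n^{-1}\ell_n'(\beta_0)=\bar U+B_n+o_P(n^{-1/2}),\qquad n^{-1}\ell_n''(\tilde\beta)=-\mathcal S+o_P(1)\tag{5}$$

*for every consistent $\tilde\beta$. Consequently*

$$\hat\beta-\beta_0=\{\mathcal S+o_P(1)\}^{-1}\{\bar U+B_n+o_P(n^{-1/2})\}.\tag{6}$$

*For the ordinary fit, $B_n=O(h^4+m^{-1})$. For a weight of finite order $r$, $B_n=O(h^4+m^{-r})$. For a weight of infinite order, $B_n=O(h^4+ne^{-cm})$ for some $c>0$.*

We call a fit with a given kernel and bandwidth sequence *valid* if $n^{1/2}(\hat\beta-\beta_0)\to N(0,\mathcal S^{-1})$ in distribution in every model satisfying Conditions 3 and 4. By (6), applied along subsequences, this is equivalent to $n^{1/2}B_n\to0$ in every such model. The estimator then has the efficient influence function $\mathcal S^{-1}U$.

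**THEOREM 2.** *Assume Conditions 1 and 2.*

(i) *A weighted fit of finite order $r$ is valid if and only if $nh^8\to0$ and $m^{2r}/n\to\infty$.*

(ii) *A weighted fit of infinite order is valid if and only if $nh^8\to0$.*

Thus the range of validity depends on the weight only through its order, and does not depend on the kernel. Under (2), the only lower bound on the bandwidth is $nh^d/\log n\to\infty$.

For the ordinary fit, the contribution of an observation to its own window can cancel the leading bias, if the kernel is chosen suitably. It cannot also cancel the next term.

**THEOREM 3.** *Assume Conditions 1 and 2, and consider the ordinary fit.*

(i) *If $2K(0)\ne\int K^2$, the fit is valid if and only if $nh^8\to0$ and $m^2/n\to\infty$.*

(ii) *If $2K(0)=\int K^2$, the fit is valid only if $nh^8\to0$ and $m^4/n\to\infty$.*

Every kernel that is maximal at zero falls under (i), since then $\int K^2\le K(0)$.

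**COROLLARY 1.** *Under Condition 2, a weighted fit of order $r\le\infty$ is valid for some bandwidth sequence satisfying Condition 1 if and only if $d<8-4/r$. The ordinary fit has no such sequence when $d\ge6$, nor when $d\ge4$ and $2K(0)\ne\int K^2$.*

*Proof.* The requirement $nh^8\to0$ is equivalent to $m=o(n^{1-d/8})$. Compare this with the lower bounds on $m$ in Theorems 2 and 3. $\square$

For $h=n^{-a}$ with $0<a<1/d$, the valid ranges are as follows.

| Fit | Valid exactly when | Largest $d$ |
|---|---|---|
| Ordinary with $2K(0)\ne\int K^2$, or real weights | $1/8<a<1/(2d)$ | 3 |
| Weights $1\pm\mathrm i$ | $1/8<a<3/(4d)$ | 5 |
| Weights (1), $r=3$ | $1/8<a<5/(6d)$ | 6 |
| Weights (1), $r=5$ | $1/8<a<9/(10d)$ | 7 |
| Weights (2) | $1/8<a<1/d$ | 7 |

The bandwidth condition of Claeskens & Carroll therefore needs strengthening for their own fit, and the extension they expected fails for $d\ge6$ with any of their kernels in product form. Their simulation uses $d=1$ and $a=1/3$, which is inside the valid range.

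## 4. MODEL AVERAGING AND INFERENCE

### 4.1. Model selection weights

Write $\beta=(\alpha,\gamma)$, where $\gamma$ has $q$ components, and let $\beta_0=(\alpha_0,0)$. Under local misspecification the data follow $\theta_0$ and $\beta_n=\beta_0+n^{-1/2}\delta_*$, where $\delta_*=(0,\delta)$.

For $A\subset\{1,\dots,q\}$, let $\hat\beta_A$ maximize (4) locally, subject to $\gamma_j=0$ for $j\notin A$, and put

$$\mathrm{AIC}_A=2\ell_n(\hat\beta_A)-2|A|.$$

All models use the same bandwidth and the same $\omega_j$. Let $P_A$ be the projection on to the directions that are free in model $A$, orthogonal in the inner product defined by $\mathcal S$.

**THEOREM 4.** *Assume Conditions 1–4 at $\beta_0$, and suppose that $n^{1/2}B_n\to b$, so that $b=0$ for a valid fit. Let $W\sim N(\delta_*+\mathcal S^{-1}b,\mathcal S^{-1})$. Under $\beta_n$, jointly in $A$ and in distribution,*

$$n^{1/2}(\hat\beta_A-\beta_0)\to P_AW,\qquad \mathrm{AIC}_{\rm full}-\mathrm{AIC}_A\to(W-P_AW)^{\mathrm T}\mathcal S(W-P_AW)-2(q-|A|).$$

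*Proof.* Differentiability in quadratic mean gives contiguity, so (5) also holds under $\beta_n$. Since $E(U\mathcal L_\beta^{\mathrm T})=\mathcal S$, Le Cam's third lemma shows that $W_n=n^{-1/2}\mathcal S^{-1}\ell_n'(\beta_0)$ converges in distribution to $W$; see van der Vaart (1998, Theorem 7.2 and Example 6.7). By (5), uniformly for bounded $t$,

$$\ell_n(\beta_0+n^{-1/2}t)-\ell_n(\beta_0)=t^{\mathrm T}\mathcal SW_n-\tfrac12t^{\mathrm T}\mathcal St+o_P(1).$$

Maximize over each subspace, using the concavity of $\ell_n$. $\square$

For $b=0$ these are the limits of Claeskens & Carroll. A nonzero $b$ shifts the mean of $W$, so that the criterion responds to the bias as though it were a real effect.

### 4.2. Limit results and confidence sets

Let $\mu(\beta)$ be continuously differentiable, with gradient $\dot\mu$ at $\beta_0$. Consider $\hat\mu=\sum_A\hat c_A\mu(\hat\beta_A)$, where the $\hat c_A$ sum to one and are functions of the AIC differences, continuous almost everywhere under the limit law. This covers AIC selection and smoothed AIC averaging. Let $c_A(W)$ be the corresponding limits. Theorem 4 and the delta method give, in distribution,

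$$n^{1/2}\{\hat\mu-\mu(\beta_n)\}\to\dot\mu^{\mathrm T}\Big\{\sum_Ac_A(W)P_AW-\delta_*\Big\}.$$

By (5), $-n^{-1}\ell_n''(\hat\beta)$ estimates $\mathcal S$ consistently. For a valid fit and $\dot\mu\neq0$, the Wald interval for $\mu$ in the full model therefore has the correct limiting coverage. The complex weights call for no change to the penalty or to the standard errors.

## 5. EXAMPLE

Consider the model $Y=Z^{\mathrm T}\mathcal B+\theta(X)+\epsilon$, with $\epsilon\sim N(0,\sigma^2)$ and $\beta=(\sigma^2,\mathcal B)$. Suppose that $Z$ is uniformly sub-Gaussian given $X$, that $E\{\operatorname{cov}(Z\mid X)\}$ is nonsingular, and that $\theta$ and $E(Z\mid X=\cdot)$ have two continuous derivatives. If the design density is bounded above and below, Conditions 3 and 4 hold.

Equation (3) is now linear. Let $R_{Yi}$ and $R_{Zi}$ be the complex residuals from the weighted leave-one-out local linear regressions of $Y$ and $Z$ on $X$. Then

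$$\hat{\mathcal B}=\Big(\operatorname{Re}\sum_iR_{Zi}R_{Zi}^{\mathrm T}\Big)^{-1}\operatorname{Re}\sum_iR_{Zi}R_{Yi},\qquad \hat\sigma^2=n^{-1}\operatorname{Re}\sum_i(R_{Yi}-R_{Zi}^{\mathrm T}\hat{\mathcal B})^2.$$

No complex conjugates appear. The imaginary part of the smoothing error enters with a negative square and offsets the real part.

To see the effect on selection, omit $Z$, put $\gamma=\sigma^2-1$, and suppose that $\gamma=0$, $\theta=0$ and $X$ is uniform on $[0,1]$. Take the Epanechnikov kernel and $h=n^{-2/3}$. For the ordinary fit, (A7) below gives $B_n\sim-0.45/(nh)$, while $\mathcal S=1/2$. By (5), twice the loglikelihood ratio is $\{0.405+o_P(1)\}n^{1/3}$. Both AIC and the Bayes information criterion then choose the unnecessary parameter with probability tending to one. With the same bandwidth and the weights $1\pm\mathrm i$, the statistic converges in distribution to $\chi^2_1$.

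## 6. DISCUSSION

The order of a kernel controls smoothing bias. The order of a weight controls the bias caused by noise in the local fit, and it can be infinite for a bounded weight.

The results have several limits. Analyticity is needed to evaluate the likelihood at complex arguments, so check functions and similar criteria are excluded. The estimator is randomized, although in the valid range the randomization changes it by only $o_P(n^{-1/2})$. Any weight of order at least two has $E|\omega|^2\ge2$, and we have not studied the resulting cost in finite samples. Theorem 3(ii) gives necessary conditions only. Finally, our necessity statements concern the fits defined in §2 and are not lower bounds for all estimators.

## APPENDIX

### *Technical details*

**Regularity conditions.** We write $|\cdot|$ for the maximum norm.

*Condition 1.* The bandwidth is nonrandom, $h\to0$, and $m/\log n\to\infty$, where $m=nh^d$.

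*Condition 2.* The kernel $K$ is a bounded probability density, vanishing outside $[-1,1]^d$ and even in each coordinate.

*Condition 3.* The density $f$ of $X$ on $[0,1]^d$ is bounded away from zero and infinity. The functions $\theta_0$ and $\mathcal G$ are twice continuously differentiable, $\sup_xG_{\theta\theta}(x)<0$, and $\mathcal S$ is positive definite. Given $X$, the score $(\mathcal L_\beta,\mathcal L_\theta)$ has mean zero and covariance equal to minus the conditional mean of the Hessian. With $\theta=\theta_0$ fixed, the model is differentiable in quadratic mean at $\beta_0$, with score $\mathcal L_\beta$.

*Condition 4.* For some $\rho>0$, the map $(\beta,v)\mapsto\mathcal L\{Y,Z,\beta,\theta_0(X)+v\}$ almost surely extends holomorphically to $|\beta-\beta_0|<\rho$, $|v|<\rho$. It is bounded there by $H=H(O)$, where $\sup_xE(e^{c_0H}\mid X=x)<\infty$ for some $c_0>0$.

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $x$, and all statements are for large $n$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. By Condition 1, $ne^{-cm}$ is negligible.

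**Asymptotic theory for the nonparametric part of the model.** Let $t_x(X)=\theta_0(x)+\nabla\theta_0(x)^{\mathrm T}(X-x)$ and $u=(X-x)/h$. Define the random function

$$\xi_x(O)(\beta,\psi)=m^{-1}K(u)\,p(u)\,\mathcal L_\theta\{Y,Z,\beta,t_x(X)+\psi^{\mathrm T}p(u)\}.$$

When $|u|\le1$ we have $t_x(X)-\theta_0(X)=O(h^2)$. Condition 4 and Cauchy's estimates therefore give $\rho_1>0$ such that $\xi_x(O)$ is holomorphic near the closed polydisc of radius $2\rho_1$ about $(\beta_0,0)$. It is bounded there by

$$Cm^{-1}H\,I(|u|\le1).\tag{A1}$$

We regard $\xi_x(O)$ as an element of the Banach space of functions that are continuous on the closed polydisc of radius $\rho_1$ and holomorphic inside it, with the supremum norm $\|\cdot\|$. Put

$$\bar F_x=nE\{\xi_x(O)\},\qquad \xi_{ij}=\xi_{X_i}(O_j),\qquad F_i=\sum_{j\ne i}\omega_j\xi_{ij}.$$

For the ordinary fit, add $\xi_{ii}$ to $F_i$. After recentring at $t_{X_i}$, equation (3) is $F_i(\beta,\psi)=0$.

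**LEMMA A1.** *There are $\eta,\rho_2,\rho_3>0$ with the following properties. If $F$ lies in $\mathcal N_x=\{F:\|F-\bar F_x\|<4\eta\}$ and $|\beta-\beta_0|<\rho_2$, then $F(\beta,\psi)=0$ has exactly one solution $\Psi(F,\beta)$ with $|\psi|\le\rho_3$. This solution is holomorphic in $(F,\beta)$. Let $v(F)$ and $\dot v(F)$ be the value and the $\beta$-gradient of its first coordinate at $\beta_0$. Then, uniformly in $x$,*

$$v(\bar F_x)=O(h^2),\qquad \dot v(\bar F_x)=\mathcal G(x)+O(h^2).$$

*Proof.* Let $J_x=-\int Kpp^{\mathrm T}(G_{\theta\theta}f)(x+hu)\,du$. The domain of integration contains an orthant of $[-1,1]^d$, so the eigenvalues of $J_x$ are bounded away from zero. For $F\in\mathcal N_x$, $|\beta-\beta_0|<\rho_2\le\rho_1/2$ and $|\psi|\le\rho_3\le\rho_1/2$, we have

$$F(\beta,0)=O(h^2+\rho_2+\eta),\qquad \partial_\psi F(\beta,\psi)=-J_x+O(h^2+\rho_2+\rho_3+\eta).$$

Choose $\rho_3$ small, and then $\rho_2$ and $\eta$ much smaller. The map $\psi\mapsto\psi+J_x^{-1}F(\beta,\psi)$ is then a contraction with constant $1/2$, and sends $\{|\psi|\le\rho_3\}$ into its interior. Its fixed point is a uniform limit of holomorphic iterates, and satisfies $|\Psi(F,\beta)|\le C|F(\beta,0)|$.

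Since $\bar F_x(\beta_0,0)=O(h^2)$, we obtain $\Psi(\bar F_x,\beta_0)=O(h^2)$. Implicit differentiation gives

$$\partial_\beta\Psi(\bar F_x,\beta_0)=-J_x^{-1}\int Kp\,(G_{\theta\theta}f\,\mathcal G^{\mathrm T})(x+hu)\,du+O(h^2).$$

The leading term is a weighted local linear fit to $\mathcal G$. It reproduces linear functions, so its intercept is $\mathcal G(x)+O(h^2)$. $\square$

**LEMMA A2.** *Let $V$ be a sum of $n-1$ or $n-2$ terms with distinct indices, each equal to $\omega_j\xi_x(O_j)$ or $\omega_j\bar F_x/n$. For all integers $k\ge2$,*

$$(E\|V-\bar F_x\|^k)^{1/k}\le C\{(k/m)^{1/2}+k/m\},\qquad \operatorname{pr}(\|V-\bar F_x\|\ge\eta)\le Ce^{-cm}.$$

*The same bounds hold for $F_i-\bar F_{X_i}$. Hence $\Delta=\max_i\|F_i-\bar F_{X_i}\|$ satisfies $E(\Delta^8)\to0$, and $\operatorname{pr}(\Delta\ge\eta)$ is negligible.*

*Proof.* Fix a point of the polydisc of radius $2\rho_1$. By (A1), the $k$th absolute moments of the summands at that point add to at most $C^kk!\,m^{1-k}$. Bernstein's inequality then bounds the $L^k$ norm of the centred sum by $C\{(k/m)^{1/2}+k/m\}$ (Boucheron et al., 2013, Theorems 2.10 and 2.3).

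By Cauchy's formula, $\|V-EV\|$ is at most a constant times the average of $|V-EV|$ over the torus of radius $2\rho_1$. Minkowski's inequality and $\|EV-\bar F_x\|=O(1/n)$ give the moment bound. Markov's inequality, with $k$ a small multiple of $m$, gives the tail bound.

For $F_i$, condition on $X_i$ and note that $(E\|\xi_{ii}\|^k)^{1/k}\le Ck/m$. The statements about $\Delta$ follow on taking $k=\lceil\log n\rceil$ and using the union bound. $\square$

For a holomorphic function $\Phi$, let $\Phi_k(V;\xi)$ be the coefficient of $t^k$ in $\Phi(V+t\xi)$.

**LEMMA A3.** *Let $\Phi$ be holomorphic and bounded by one on $\mathcal N_x$, and zero elsewhere. Suppose that $\Phi(t\bar F_x)=\Phi(\bar F_x)$ whenever $t\bar F_x\in\mathcal N_x$. Let $F=\sum_{j=2}^n\omega_j\xi_x(O_j)$. For a weight of finite order $r$,*

$$E\Phi(F)=\Phi(\bar F_x)+nE(\omega^{r+1})\,E\,\Phi_{r+1}\{\bar F_x;\xi_x(O)\}+o(m^{-r}),\tag{A2}$$

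*and the middle term is $O(m^{-r})$. For infinite order, $E\Phi(F)=\Phi(\bar F_x)+O(ne^{-cm})$. The bounds are uniform in $x$ and $\Phi$.*

*Proof.* Write $\xi_j=\xi_x(O_j)$ and $\bar\xi=\bar F_x/n$, and let

$$V_j=\sum_{2\le l<j}\omega_l\bar\xi+\sum_{l>j}\omega_l\xi_l.$$

By Lemma A2 and scale invariance, $E\Phi(\sum_{j\ge2}\omega_j\bar\xi)=\Phi(\bar F_x)+O(e^{-cm})$. Telescoping therefore gives

$$E\Phi(F)-\Phi(\bar F_x)=\sum_{j=2}^nE\{\Phi(V_j+\omega_j\xi_j)-\Phi(V_j+\omega_j\bar\xi)\}+O(e^{-cm}).\tag{A3}$$

Here $V_j$ is independent of $(\omega_j,\xi_j)$. We may restrict the $j$th term to the event $\|V_j-\bar F_x\|<\eta$, at a total cost of $O(ne^{-cm})$. For such $V$, Cauchy's estimates give

$$|\Phi_k(V;\xi)|\le\{\|\xi\|/(2\eta)\}^k,\qquad |\Phi_k(V;\xi)-\Phi_k(\bar F_x;\xi)|\le C_k\|V-\bar F_x\|\,\|\xi\|^k.$$

Let $w=\sup|\omega|$. If $w\|\xi\|\le\eta$, the power series in $\omega$ converges geometrically, and

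$$E_\omega\Phi(V+\omega\xi)=\Phi(V)+\Phi_1(V;\xi)+E(\omega^{r+1})\Phi_{r+1}(V;\xi)+O(\|\xi\|^{r+2}).\tag{A4}$$

For infinite order the last two terms are absent.

Suppose instead that $w\|\xi\|>\eta$. For finite $r$, (A4) still holds, because each term is $O(\|\xi\|^{r+2})$. For infinite order its error is $O(\|\xi\|)$, and $E\{\|\xi_j\|I(w\|\xi_j\|>\eta)\}\le Ce^{-cm}$.

Substitute (A4) into (A3). The constant terms cancel. So do the linear terms, since $E(\xi_j)=\bar\xi$. This proves the assertion for infinite order.

For finite $r$, (A1) gives $nE\|\xi_j\|^k=O(m^{1-k})$ for each fixed $k$. The remainders in (A4) thus total $O(m^{-r-1})$. Replacing $V_j$ by $\bar F_x$ in $\Phi_{r+1}$ costs $O(m^{-r-1/2})$, by Lemma A2. The terms $\Phi_{r+1}(V_j;\bar\xi)$ total $O(n^{-r})$, which is $o(m^{-r})$. $\square$

**Asymptotic theory for the parametric part of the model.** For $F\in\mathcal N_X$, define

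$$T(O,F)=\mathcal L_\beta\{Y,Z,\beta_0,\theta_0(X)+v(F)\}+\mathcal L_\theta\{Y,Z,\beta_0,\theta_0(X)+v(F)\}\,\dot v(F),$$

and set $T=0$ otherwise. On the event $\Delta<\eta$ we have $\ell_n'(\beta_0)=\operatorname{Re}\sum_iT(O_i,F_i)$. We define

$$B_n=\operatorname{Re}E\{T(O_1,F_1)\},\qquad \bar T_x(F)=E\{T(O,F)\mid X=x\}.$$

Cauchy's estimates show that $|T|\le CH$. They also bound the first two Fréchet derivatives of $T$ by $CH$ when $\|F-\bar F_X\|<3\eta$. Since the scores have conditional mean zero,

$$\bar T_x(F)=v(F)\{G_{\beta\theta}(x)+G_{\theta\theta}(x)\dot v(F)\}+v(F)^2\,Q_x(F),$$

where $Q_x$ is bounded and holomorphic on $\mathcal N_x$. With $D$ denoting the derivative in $F$, Lemma A1 now gives

$$T(O,\bar F_X)=U+O(h^2H),\qquad \bar T_x(\bar F_x)=O(h^4),\qquad \|D\bar T_x(\bar F_x)\|=O(h^2).\tag{A5}$$

**LEMMA A4.** *Let $R_i=T(O_i,F_i)-U_i$. Then $E|R_i|^2\to0$, and each coordinate of $\operatorname{Re}\sum_iR_i$ has variance $o(n)$.*

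*Proof.* We have $|R_i|\le CH_i(h^2+\|F_i-\bar F_{X_i}\|)$. Lemma A2 gives the first assertion.

For the second, we use the Efron–Stein inequality in the following form (Boucheron et al., 2013, §3.1). If $M$ is a function of independent variables and $M^{(j)}$ does not depend on the $j$th of them, then $\operatorname{var}(M)\le\sum_jE(M-M^{(j)})^2$. Obtain $M^{(j)}$ by deleting $(O_j,\omega_j)$ from every sum. It then suffices to show that

$$\Gamma_j=\sum_{i\ne j}\{T(O_i,F_i)-T(O_i,F_i-\omega_j\xi_{ij})\}$$

tends to zero in $L^2$.

Let $N_{ij}=I(|X_i-X_j|\le h)$. Outside an event of negligible probability, $\Delta<\eta$ and $\max_i\|\omega_j\xi_{ij}\|<\eta$. Taylor's theorem then gives

$$\Gamma_j=\omega_j\sum_{i\ne j}DT(O_i,\bar F_{X_i})\xi_{ij}+O\Big\{(\Delta+H_j/m)\,H_j\,m^{-1}\sum_{i\ne j}N_{ij}H_i\Big\}.\tag{A6}$$

The exceptional event contributes negligibly, because all terms have fourth moments of at most polynomial size in $n$.

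The fourth moment of $m^{-1}\sum_{i\ne j}N_{ij}H_i$ is bounded, by Bernstein's inequality. The remainder in (A6) therefore tends to zero in $L^2$, by Hölder's inequality and Lemma A2.

Given $O_j$, the summands in the first term of (A6) are independent and bounded by $CN_{ij}H_iH_j/m$. Their sum has conditional variance $O(H_j^2/m)$. Conditioning also on $X_i$ and using the last part of (A5) shows that its conditional mean is $O(h^2H_j)$. Hence this term also tends to zero in $L^2$. $\square$

*Proof of Theorem 1.* Since $E(U)=0$, Lemma A4 gives the first part of (5) and $B_n\to0$.

On the event $\Delta<\eta$, the Hessian of the $i$th summand of (4) at $\beta_0$ is the real part of

$$\mathcal L_{\beta\beta}+\mathcal L_{\beta\theta}\mathcal G^{\mathrm T}+\mathcal G\mathcal L_{\beta\theta}^{\mathrm T}+\mathcal L_{\theta\theta}\mathcal G\mathcal G^{\mathrm T}+\mathcal L_\theta\,\ddot v_{X_i}+O\{H_i(h^2+\Delta)\}.$$

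Here $\ddot v_x$, the Hessian of the first coordinate of $\Psi(\bar F_x,\cdot)$, is bounded and nonrandom. The displayed terms other than the remainder have mean $-\mathcal S$. Chebyshev's inequality gives $n^{-1}\ell_n''(\beta_0)\to-\mathcal S$ in probability.

For $|\beta-\beta_0|\le\rho_2/2$, the third derivatives of $n^{-1}\ell_n$ are bounded by $Cn^{-1}\sum_iH_i$. This proves the second part of (5), and strict concavity on a fixed ball with probability tending to one. Since $n^{-1}\ell_n'(\beta_0)\to0$ in probability, the maximizer is interior and consistent. Taylor's theorem yields (6).

For a weighted fit, $F_1$ and $O_1$ are independent given $X_1$, so $B_n=\operatorname{Re}E\{\bar T_{X_1}(F_1)\}$. The function $\bar T_x$ depends on $F$ only through its root, and is therefore scale invariant. Apply Lemma A3 to its coordinates and use (A5) to obtain the stated bounds.

The ordinary fit adds $\xi_{11}$ to the fit with weight $\omega=1$. Outside an event of negligible probability, this changes $T$ by $O(H_1^2/m)$. Hence $B_n=O(h^4+m^{-1})$. $\square$

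The necessity proofs use three models. In each, $X$ is uniform, there is no $Z$, and the parameter is a scalar $\gamma$ with true value zero. All three are exponential families, satisfy Conditions 3 and 4, and have $\mathcal G=0$.

Call $x$ *interior* if it is at least $h$ from the boundary of the cube. The other points have probability $O(h)$. At interior points, $\int Kpp^{\mathrm T}=\operatorname{diag}(1,\Sigma)$, where $\Sigma=\int uu^{\mathrm T}K(u)\,du$.

*Proof of Theorem 2.* Sufficiency follows from Theorem 1.

For necessity, first let $r$ be finite and put $N=r+1$. In Model I, $\theta_0=0$ and $Y\in\{0,\dots,N\}$ has probabilities

$$\binom Ny2^{-y}\exp\{\theta y+\gamma s(y)-\kappa(\theta,\gamma)\},\qquad s(y)=(2/3)^y(-1/3)^{N-y}.$$

At $\gamma=0$, $Y$ is binomial with success probability $\pi(\theta)=e^\theta/(2+e^\theta)$. Also, $s(Y)$ is the product of the $N$ Bernoulli indicators, each centred at $1/3$. Hence

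$$g(\theta)=\partial_\gamma\kappa(\theta,0)=\{\pi(\theta)-1/3\}^N=c_N\theta^N+O(\theta^{N+1}),\qquad c_N=(2/9)^N.$$

Let $e=Y-EY$ and $\tau=E(e^2)$. A centred Bernoulli$(1/3)$ variable has positive moments of all orders from two upwards, so $E(e^N)>0$. In this model,

$$\bar T_x(F)=-g\{v(F)\}+\{-\tau v(F)+O(v(F)^2)\}\,\dot v(F),$$

and $\Psi(\bar F_x,0)=0$, so that $\bar T_x(\bar F_x)=0$.

Fix an interior $x$ and take $F=\bar F_x+t\xi_x(O)$. At $\gamma=0$ the root is $tz+O(t^2)$, where

$$z^{\mathrm T}p(w)=z_0(1+w^{\mathrm T}\Sigma^{-1}u),\qquad z_0=K(u)e/(m\tau).$$

At this root,

$$\partial_\psi F=-\tau\operatorname{diag}(1,\Sigma)+O(t),\qquad \partial_\gamma F=-Nc_Nt^{N-1}\int K(w)p(w)\{z^{\mathrm T}p(w)\}^{N-1}dw+O(t^N).$$

Implicit differentiation gives

$$\dot v(F)=-Nc_N\tau^{-1}(tz_0)^{N-1}\chi(u)+O(t^N),\qquad \chi(u)=\int K(w)(1+w^{\mathrm T}\Sigma^{-1}u)^{N-1}dw.$$

The odd moments of $K$ vanish, so the binomial expansion shows that $\chi(u)\ge1$. The coefficient of $t^N$ in $\bar T_x(F)$ is $c_Nz_0^N\{N\chi(u)-1\}$. Points that are not interior contribute $O(hm^{-r})$ to $B_n$. Thus (A2) gives

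$$m^rB_n\to E(\omega^{r+1})\,c_N\tau^{-N}E(e^N)\int K(u)^N\{N\chi(u)-1\}\,du\ne0.$$

Validity therefore requires $m^{2r}/n\to\infty$.

Now let $r\le\infty$. In Model II, $Y\sim N\{\theta(X),1+\gamma\}$. Take $\theta_0(x)=x_1^2$. The root does not depend on $\gamma$, so $\bar T_x(F)=v(F)^2/2$. The value $v(\bar F_x)$ is real for all $x$, and equals $h^2\Sigma_{11}$ at interior points. For a valid fit, Lemma A3 and the condition just obtained give

$$B_n=E\{\bar T_X(\bar F_X)\}+o(n^{-1/2})\ge ch^4+o(n^{-1/2}).$$

Validity therefore requires $nh^8\to0$. $\square$

*Proof of Theorem 3.* Sufficiency in (i) follows from Theorem 1.

For necessity, write $p_j=p(u_{1j})$, $K_j=K(u_{1j})$ and $R=\int K^2$, and put

$$\hat M_k=m^{-1}\sum_jK_j^kp_jp_j^{\mathrm T}\quad(k=1,2).$$

Let $\mathcal D$ be the event that the eigenvalues of $\hat M_1$ lie between $c$ and $C$. By Bernstein's inequality, its complement has negligible probability for suitable constants.

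In Model II, and in Model III below, the ordinary fit at $\gamma=0$ is the least squares fit

$$\hat a=m^{-1}\hat M_1^{-1}\sum_jK_jp_jY_j.$$

Its intercept is $\hat a_0=\sum_js_jY_j$, say, and $\sum_j|s_j|\le C$ on $\mathcal D$. Given the design,

$$\operatorname{cov}(\hat a)=m^{-1}\hat M_1^{-1}\hat M_2\hat M_1^{-1},\qquad \operatorname{cov}(\hat a,Y_1)=m^{-1}K(0)\hat M_1^{-1}p(0),$$

and both are $O(m^{-1})$ on $\mathcal D$. For interior $X_1$, these quantities multiplied by $m$ converge in probability to $\operatorname{diag}(R,\Omega)$ and $K(0)p(0)$, where $\Omega$ is positive semidefinite.

Let $T^*$ be the profile score of observation 1 computed from $\hat a$. It has bounded second moment on $\mathcal D$, and equals $T(O_1,F_1)$ outside an event of negligible probability. Hence $B_n$ differs negligibly from $E(T^*I_{\mathcal D})$.

In Model II, $T^*=\{(Y_1-\hat a_0)^2-1\}/2$. For $\theta_0=0$, bounded convergence gives

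$$mB_n\to\{R-2K(0)\}/2.\tag{A7}$$

Unless $2K(0)=R$, validity therefore requires $m^2/n\to\infty$.

Changing $\theta_0$ to $x_1^2$ adds $h^4(\sum_js_ju_{1j,1}^2)^2/2$ to the conditional mean of $T^*$, where $u_{1j,1}$ is the first coordinate of $u_{1j}$. The sum converges in probability to $\Sigma_{11}$. The two values of $B_n$ thus differ by at least $ch^4$. For a valid fit both are $o(n^{-1/2})$, so $nh^8\to0$ whatever the kernel.

It remains to treat $2K(0)=R$. In Model III, $\theta_0=0$ and the density of $Y$ is proportional to

$$\exp\{-(y-\theta)^2/2+\gamma s(y)\},\qquad s(y)=6-8e^{1/2}\cos y+2e^2\cos2y.$$

At $\gamma=0$ the mean of $s(Y)$ is $g(\theta)=4(1-\cos\theta)^2$. On the whole real line,

$$g(\theta)=\theta^4+O(\theta^6),\qquad g''(\theta)=12\theta^2+O(\theta^4).$$

Differentiation of the local equation with respect to $\gamma$ gives

$$T^*=s(Y_1)-g(\hat a_0)-(Y_1-\hat a_0)\sum_js_j\,g'(\hat a^{\mathrm T}p_j).$$

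Given the design, $Y_1$ and $\hat a$ are jointly Gaussian with mean zero. On $\mathcal D$, Gaussian integration by parts shows that the conditional mean of $T^*$ is

$$-3\operatorname{var}(\hat a_0)^2-12\sum_js_j\operatorname{cov}(Y_1-\hat a_0,\hat a^{\mathrm T}p_j)\operatorname{var}(\hat a^{\mathrm T}p_j)+O(m^{-3}).$$

By bounded convergence,

$$m^2B_n\to-3R^2-12\{K(0)-R\}\{R+\operatorname{tr}(\Omega\Sigma)\}.$$

When $K(0)=R/2$, this limit equals $3R^2+6R\operatorname{tr}(\Omega\Sigma)$, which is positive. Validity therefore requires $m^4/n\to\infty$. $\square$

## REFERENCES

- BONHOMME, S., JOCHMANS, K., NEWEY, W. K. & WEIDNER, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
- BONHOMME, S., JOCHMANS, K. & WEIDNER, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
- BOUCHERON, S., LUGOSI, G. & MASSART, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford: Oxford University Press.
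- CATTANEO, M. D., CRUMP, R. K. & JANSSON, M. (2013). Generalized jackknife estimators of weighted average derivatives. *J. Am. Statist. Assoc.* **108**, 1243–56.
- CATTANEO, M. D. & JANSSON, M. (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. *Econometrica* **86**, 955–95.
- CHOI, J. & YANG, X. (2020). Bias correction and robust inference in semiparametric models. arXiv:1908.00414.
- CLAESKENS, G. & CARROLL, R. J. (2007). An asymptotic theory for model selection inference in general semiparametric problems. *Biometrika* **94**, 249–65.
- HALL, P. & MARRON, J. S. (1990). On variance estimation in nonparametric regression. *Biometrika* **77**, 415–9.
- HANSEN, E. & OSTERMANN, A. (2009). High order splitting methods for analytic semigroups exist. *BIT* **49**, 527–42.
- HJORT, N. L. & CLAESKENS, G. (2003). Frequentist model average estimators. *J. Am. Statist. Assoc.* **98**, 879–99.
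- LINDEBERG, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* **15**, 211–25.
- NOVICK, S. J. & STEFANSKI, L. A. (2002). Corrected score estimation via complex variable simulation extrapolation. *J. Am. Statist. Assoc.* **97**, 472–81.
- ROBINS, J., LI, L., TCHETGEN, E. & VAN DER VAART, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pp. 335–421. Beachwood, OH: Institute of Mathematical Statistics.
- SEVERINI, T. A. & WONG, W. H. (1992). Profile likelihood and conditionally parametric models. *Ann. Statist.* **20**, 1768–802.
- STEFANSKI, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Commun. Statist.* A **18**, 4335–58.
- VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.
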